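\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\co}{\operatorname{co}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title[An Entropy Threshold for POD-Greedy Algorithms]{A Sharp Entropy Threshold for Algebraic Convergence of POD-Greedy Algorithms for Diffusion Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this article, we determine how the entropy numbers of a family of diffusion coefficients control the POD-Greedy method for a uniformly parabolic equation on a fixed implicit Euler time grid. Suppose that the symmetric convex hull of the coefficients has entropy numbers $O(n^{-s})$ in $L^\infty$. If $s>1$, then for every $t<s$ the hull of the solution manifold has entropy numbers $O(n^{-t})$, and the single-mode weak POD-Greedy method with a fixed threshold has error $O(n^{1/2-t})$. The entropy estimate holds for all uniformly analytic maps from a Banach space into a Hilbert space. If $s=1$, the method still converges at some algebraic rate. In contrast, we construct one family that satisfies the hypothesis for every $s<1$, but whose solution manifold has no algebraic decay of Kolmogorov widths whenever the first time step is nonzero. For such data, the optimal entropy exponent of the hull of the solution manifold is $\min\{s,1/2\}$ for $s<1$ and $s$ for $s>1$.
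\end{abstract}

\maketitle

\noindent\textbf{Keywords:} reduced basis method, POD-Greedy method, entropy number, Kolmogorov width, holomorphic map, Gaussian width

\medskip
\noindent\textbf{MSC codes:} 41A46, 41A65, 46B06, 65J05, 65M12

\section{Introduction}

Reduced Basis Methods (RBMs) replace a parametric Partial Differential Equation (PDE) by its projection onto a small subspace that is computed in advance. For evolution equations, this subspace is usually built by the POD-Greedy method \cite{HO}, which selects a badly approximated trajectory and compresses it by the Proper Orthogonal Decomposition (POD). The input of such a computation is a family $\cF$ of coefficients. Its accuracy depends on the set $\cM$ of solution snapshots, which is not known beforehand.

Greedy algorithms inherit algebraic decay rates from the Kolmogorov widths $d_n(\cM)$ (see \cite{BCDDPW,DPW,Haasdonk}). Li and Siegel \cite{LS} compared the greedy error directly with $\sqrt n\,\eps_n(\co\cM)$, where $\eps_n(\co\cM)$ is the $n$-th entropy number of the symmetric convex hull of $\cM$. Li and Wang \cite{LW} extended this comparison to the POD-Greedy method. They also analyzed an empirical interpolation of the coefficients in terms of $\eps_n(\co\cF)$. To turn their entropy bound into an a priori estimate, one needs to know what $\eps_n(\co\cF)$ says about $\eps_n(\co\cM)$. Lipschitz maps preserve the entropy decay of a set, but nonlinear maps do not commute with convex hulls.

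Two indirect routes have been used. The first relies on Lipschitz continuity alone, and from entropy decay $n^{-s}$ with $s>1/2$ it yields the greedy rate $(\log n)^{1/2-s}$ (see \cite[Section 2.2]{LS}). The second, taken in \cite{LW}, passes through widths. Cohen and DeVore \cite{CD} showed that holomorphic maps lose at most one order of algebraic width decay, and Li and Zhang \cite{LZ} recently reduced this loss to an arbitrarily small one. Starting from $\eps_n(\co\cF)=O(n^{-s})$, this route gives exponents below $s-1$, see Section \ref{subsec:width}. Entropy numbers of holomorphic images of balls, without convex hulls, are studied in \cite{CDTT}.

We answer the question for the time-discrete parabolic problem of \cite{LW} and every $s\neq1$. Provided that the first time step is nonzero, the supremum of the exponents $t$ for which
\[
\eps_n(\co\cF)_{L^\infty}=O(n^{-s})\quad\Longrightarrow\quad\eps_n(\co\cM)_{H^1_0}=O(n^{-t})
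\]
holds for all uniformly positive families is
\[
t^*(s)=\begin{cases}s,&0<s\le1/2,\\ 1/2,&1/2\le s<1,\\ s,&s>1.\end{cases}
\]
The guaranteed order of the single-mode POD-Greedy method therefore jumps from $0$ for $s<1$ to $s-1/2$ for $s>1$. At $s=1$ we prove algebraic convergence, but we do not determine the best exponent.

The upper bounds hold for general uniformly analytic maps into a Hilbert space. They rest on a Euclidean norm, adapted to the coefficient set, in which every multilinear map is Hilbert--Schmidt. The failure for $s<1$ is proved for the diffusion equation itself, in every space dimension, with time-independent coefficients between $1/2$ and $3/2$ and with data that may be smooth. It comes from random matrices all of whose minors are small, while an entrywise power is far from every matrix of low rank.

Section \ref{sec:model} describes the model problem and the algorithm. The upper bounds are proved in Section \ref{sec:upper}. Section \ref{sec:lower} contains the counterexample and the optimality of the exponents.

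\section{Model Problem and POD-Greedy Method}\label{sec:model}

All spaces are real, and $P_W$ is the orthogonal projection onto a subspace $W$ of a Hilbert space. For a bounded subset $K$ of a Banach space $X$, let $\co K$ be the closed convex hull of $K\cup(-K)$. For $n\ge0$ and $s>0$ we set
\begin{align*}
\eps_n(K)&:=\inf\{\eps>0: 2^n\text{ balls of radius }\eps\text{ cover }K\},\\
d_n(K)&:=\inf_{\dim W\le n}\ \sup_{x\in K}\operatorname{dist}(x,W),\qquad
|K|_s:=\sup_{n\ge0}\,(n+1)^s\eps_n(\co K).
\end{align*}
Note that $\eps_0(\co K)=\sup_{x\in K}\|x\|$. We shall use the elementary bounds
\begin{equation}\label{elementary}
\eps_{n+k}(K+K')\le\eps_n(K)+\eps_k(K'),\qquad \eps_n(B)\le3\cdot2^{-n/k},
\end{equation}
where $B$ is the unit ball of a $k$-dimensional normed space. For compact subsets of a Hilbert space, \cite[Corollary 2.1]{LS} gives
\begin{equation}\label{widthentropy}
d_n(K)\le C\sqrt n\,\eps_n(\co K),\qquad n\ge1.
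\end{equation}

\subsection{Parabolic Model}
Let $\Omega\subset\R^p$ be a bounded domain, $(\bullet,\bullet)$ the $L^2(\Omega)$ inner product, and $V=H_0^1(\Omega)$ with the norm $\|\nabla v\|_{L^2}$. Fix $J\ge1$, a step size $\tau=T/J$, and data $g\in V$, $f^1,\ldots,f^J\in L^2(\Omega)$. Given $a=(a^1,\ldots,a^J)$, the trajectory $u(a)=(u^0,\ldots,u^J)$ is defined by $u^0=g$ and
\begin{equation}\label{euler}
\Big(\frac{u^j-u^{j-1}}{\tau},v\Big)+(a^j\nabla u^j,\nabla v)=(f^j,v),\qquad v\in V,\quad1\le j\le J.
\end{equation}
It belongs to $V_T=V^{J+1}$, with $\|u\|_{V_T}^2=\sum_j\tau\|u^j\|_V^2$.

We equip $L^\infty(\Omega)^J$ with the maximum norm. A compact set $\cF_T\subset L^\infty(\Omega)^J$ is \emph{admissible} if there is $a_{\min}>0$ such that $a^j\ge a_{\min}$ for all $a\in\cF_T$ and all $j$. The solution manifold and the two sliced sets are
\[
\cM_T=u(\cF_T),\qquad \cF=\bigcup_{j=1}^J\{a^j:a\in\cF_T\},\qquad\cM=\bigcup_{j=0}^J\{u^j:u\in\cM_T\}.
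\]
The set $\cF$ is always measured in $L^\infty(\Omega)$, and $\cM$ in $V$.

\subsection{POD-Greedy Method}
Throughout, the POD-Greedy method uses one mode per step and a fixed threshold $\gamma\in(0,1]$. Let $V_0=\{0\}$ and
\[
\sigma_n:=\sup_{u\in\cM_T}\|u-P_{V_{n-1}}u\|_{V_T},
\]
where the projection acts on each time level. Step $n$ selects $u_n\in\cM_T$ whose residual $r_n=u_n-P_{V_{n-1}}u_n$ satisfies $\|r_n\|_{V_T}\ge\gamma\sigma_n$. The space $V_n$ is obtained by adding to $V_{n-1}$ a leading eigenvector of $v\mapsto\sum_j\tau\langle r_n^j,v\rangle_Vr_n^j$. For $n\geq1$ we have
\begin{equation}\label{podbounds}
\sqrt\tau\,d_{n-1}(\cM)\le\sigma_n\le C(J,T)\,\gamma^{-1}\sqrt n\,\eps_n(\co\cM).
\end{equation}
The lower bound holds for any choice of reduced spaces with $\dim V_{n-1}\le n-1$. The upper bound is \cite[Corollary 3.3]{LW}. Moreover, by \cite{Haasdonk},
\begin{equation}\label{haasdonk}
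d_n(\cM)=O(n^{-r})\quad\Longrightarrow\quad\sigma_n=O(n^{-r})\qquad(r>0).
\end{equation}

\subsection{Properties of the Solution Map}
Let $K\subset X$ and let $Y$ be a Hilbert space. We call $u:K\to Y$ \emph{$(\rho,R)$-analytic} if for each $x_0\in K$ there are $m$-linear maps $B_m:X^m\to Y$ with $\|B_m\|\le R\rho^{-m}$, $m\ge0$, such that
\[
u(x_0+h)=\sum_{m\ge0}B_m(h,\ldots,h)\qquad\text{whenever }x_0+h\in K,\ \|h\|<\rho.
\]
Such a map is bounded by $R$. Treating $\|h\|\le\rho/2$ and $\|h\|>\rho/2$ separately shows that it is $4R/\rho$-Lipschitz. By the Cauchy estimates and polarization, a map between complex spaces that is holomorphic near a compact set $K$ is $(\rho,R)$-analytic on $K$ for some $\rho$ and $R$.

\begin{lemma}\label{lem:analytic}
If $\cF_T$ is admissible, then $u:\cF_T\to V_T$ is $(a_{\min},R)$-analytic with $R=\sup_{a\in\cF_T}\|u(a)\|_{V_T}<\infty$.
\end{lemma}
\begin{proof}
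Fix $a\in\cF_T$. For $h\in L^\infty(\Omega)^J$ and $y\in V_T$, let $z=S_hy$ solve \eqref{euler} with $z^0=0$ and right-hand sides $-(h^j\nabla y^j,\nabla v)$. Test with $\tau z^j$ and sum over $j$. Since $\sum_j(z^j-z^{j-1},z^j)\ge0$, we obtain $\|S_h\|\le\|h\|/a_{\min}$. The same energy argument shows $R<\infty$. Subtracting the equations for $a+h$ and $a$ gives $u(a+h)=u(a)+S_hu(a+h)$. Hence we may take $B_m(h_1,\ldots,h_m)=S_{h_1}\cdots S_{h_m}u(a)$.
\end{proof}

\section{Entropy-Based Estimates for Solution Manifolds}\label{sec:upper}

In this section, we estimate the entropy numbers of $\co u(K)$ for an analytic map $u$, and deduce convergence rates for the POD-Greedy method.

\subsection{Gaussian Widths and an Adapted Euclidean Norm}
The Gaussian width of a bounded subset $Z$ of a finite-dimensional Euclidean space is
\[
w(Z):=\E\sup_{z\in Z}|\langle G,z\rangle|,
\]
where $G$ is a standard Gaussian vector. It is unchanged if the ambient space is enlarged, and it is subadditive under sums and unions. We need four classical facts (see \cite{LT,Pisier}). All constants in this subsection are absolute.
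\begin{itemize}
\item[(G1)] $w(LZ)\le\|L\|w(Z)$ for linear maps $L$, and $\sup_{z\in Z}\|z\|\le2w(Z)$.
\item[(G2)] (Chevet) $w(\{z\otimes z':z\in Z,\,z'\in Z'\})\le c_0\,w(Z)w(Z')$, with $c_0\ge1$.
\item[(G3)] (Sudakov) $\eps_n(\co Z)\le Cn^{-1/2}w(Z)$ for $n\ge1$.
\item[(G4)] (Figiel--Tomczak-Jaegermann, Pisier) For every symmetric convex body $B\subset\R^k$, with associated norm $\|\bullet\|_B$, there is a symmetric positive definite matrix $U$ such that $\E\|UG\|_B\cdot w(U^{-1}B)\le Ck\log(k+1)$.
\end{itemize}
The first lemma is a version of the dimension reduction step of Milman and Pisier \cite{MP}.

\begin{lemma}\label{lem:halving}
Let $Z$ be a bounded subset of a Euclidean space of dimension at most $2k$, $k\ge1$. There is a subspace $W$ with $\dim W\le k$ and
\[
w\big((I-P_W)Z\big)\le C\sqrt k\,\log(k+1)\,\eps_k(\co Z).
\]
\end{lemma}
\begin{proof}
We may assume that $Z$ spans the space and that the dimension exceeds $k$. Apply (G4) to $B=\co Z$, and scale $U$ so that $\E\|UG\|_B=\sqrt k$. Then $w(U^{-1}B)\le C\sqrt k\log(k+1)$. Let $W$ be spanned by $k$ leading eigenvectors of $U$, and let $\lambda$ be the $k$-th largest eigenvalue.

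By Markov's inequality, the set $2\sqrt k\,P_WU^{-1}B$ has Gaussian measure at least $1/2$ in $W$. For $\eps>\eps_k(B)$ it is covered by $2^k$ balls of radius $2\sqrt k\,\eps/\lambda$. The unit ball of $\R^k$ has volume at most $(2\pi{\rm e}/k)^{k/2}$, so $1/2\le(4\sqrt{\rm e}\,\eps/\lambda)^k$. Thus $\lambda\le8\sqrt{\rm e}\,\eps_k(B)$. Finally, $\|(I-P_W)U\|\le\lambda$ and (G1) give $w((I-P_W)Z)\le\lambda\,w(U^{-1}B)$.
\end{proof}

Let $F$ be a finite-dimensional subspace of $X$, whose elements we write as column vectors. The set
\[
\cC:=\operatorname{conv}\{xx^\top:x\in F,\ \|x\|_X\le1\}
\]
is compact, and it contains $0$ and a positive definite matrix. A positive definite matrix $\Sigma$ defines the Euclidean norm $\|x\|_\Sigma^2=x^\top\Sigma^{-1}x$, which decreases when $\Sigma$ increases. The next proof is the Kiefer--Wolfowitz argument \cite{KW} from optimal design.

\begin{lemma}\label{lem:design}
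Let $\Sigma$ be positive definite, $W\subset F$ a subspace, and $\eta>0$. There is $\Sigma'\in\Sigma+\eta\,\cC$ such that the $\Sigma'$-orthogonal projection $P$ onto $W$ satisfies
\[
\|Px\|_{\Sigma'}^2\le\eta^{-1}\dim W\cdot\|x\|_X^2,\qquad x\in F.
\]
\end{lemma}
\begin{proof}
Assume $W\ne\{0\}$, and let the columns of $U$ form a basis of $W$. Let $\Sigma'$ minimize $\log\det(U^\top\Sigma'^{-1}U)$ over $\Sigma+\eta\,\cC$. The derivative of this function in a direction $\Delta$ is $-\tr(Q\Delta)$, where
\[
Q=\Sigma'^{-1}U(U^\top\Sigma'^{-1}U)^{-1}U^\top\Sigma'^{-1},\qquad x^\top Qx=\|Px\|_{\Sigma'}^2.
\]
If $\|x\|_X\le1$, then $\Delta=\Sigma+\eta xx^\top-\Sigma'$ is a feasible direction. Therefore $\eta\,x^\top Qx\le\tr(Q\Sigma')-\tr(Q\Sigma)\le\dim W$.
\end{proof}

Applying the two lemmas alternately yields one Euclidean norm that suits all scales.

\begin{lemma}\label{lem:structure}
Let $K_0\subset X$ be finite, $F=\operatorname{span}K_0$, and $\dim F\le2^{j_*}$. There are a Euclidean space $H=(F,\|\bullet\|_\Sigma)$ and an orthogonal decomposition $H=E_0\oplus\cdots\oplus E_{j_*}$ with $\dim E_j\le2^j$ such that
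\begin{equation}\label{wj}
w_j:=w(P_{E_j}K_0)\le C\sum_{i=j}^{j_*}(i+1)^2\,2^i\,\eps_{\lfloor2^{i-1}\rfloor}(\co K_0)_X.
\end{equation}
Moreover, every bounded $m$-linear map $B$ from $X^m$ to a Hilbert space $Y$ induces a linear map $\widehat B:H^{\otimes m}\to Y$ with Hilbert--Schmidt norm at most $3^{m/2}\|B\|$.
\end{lemma}
\begin{proof}
Let $e(\Sigma,W)$ be the Gaussian width of the image of $K_0$ in the quotient space $(F,\|\bullet\|_\Sigma)/W$. By (G1), it does not increase when $\Sigma$ increases.

Start with $W_{j_*}=F$ and a positive definite $\Sigma_{j_*+1}\in\cC$, and proceed downwards for $i=j_*,\ldots,0$. Given $\Sigma_{i+1}$ and $W_i$ with $\dim W_i\le2^i$, Lemma \ref{lem:design} with $\eta=(i+1)^{-2}$ provides $\Sigma_i$ and a projection
\[
P_i:(F,\|\bullet\|_X)\to(W_i,\|\bullet\|_{\Sigma_i}),\qquad\|P_i\|\le(i+1)2^{i/2}.
\]
Moving the centers of a covering of $\co K_0$ into $F$ at most doubles the radius. Hence
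\[
\eps_k(\co P_iK_0)\le2(i+1)2^{i/2}\eps_k(\co K_0)_X,\qquad k\ge0.
\]
For $i\ge1$, let $W_{i-1}\subset W_i$ be given by Lemma \ref{lem:halving} with $Z=P_iK_0$ and $k=2^{i-1}$. For $i=0$, set $W_{-1}=\{0\}$. In this case $w(P_0K_0)\le\eps_0(\co K_0)_X$, because $\dim W_0\le1$. In both cases, the splitting $x=(x-P_ix)+P_ix$ gives
\[
e(\Sigma_i,W_{i-1})\le e(\Sigma_{i+1},W_i)+C(i+1)^2\,2^i\,\eps_{\lfloor2^{i-1}\rfloor}(\co K_0)_X.
\]
Put $\Sigma=\Sigma_0$, and let $E_j$ be the $\Sigma$-orthogonal complement of $W_{j-1}$ in $W_j$. Then $w_j\le e(\Sigma,W_{j-1})\le e(\Sigma_j,W_{j-1})$. Since $e(\Sigma_{j_*+1},F)=0$, summation proves \eqref{wj}.

By construction, $\Sigma\in(1+\pi^2/6)\,\cC\subset3\,\cC$. So $\Sigma=\sum_i\psi_i\psi_i^\top$ for finitely many $\psi_i\in F$ with $\sum_i\|\psi_i\|_X^2\le3$. These vectors form a Parseval frame of $H$, and their $m$-fold tensor products form a Parseval frame of $H^{\otimes m}$. Consequently
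\[
\|\widehat B\|_{\rm HS}^2=\sum_{i_1,\ldots,i_m}\|B(\psi_{i_1},\ldots,\psi_{i_m})\|^2\le3^m\|B\|^2.\qedhere
\]
\end{proof}

The last step is related to the tensorization of $p$-compact sets under holomorphic maps (cf.~\cite{ACGM}).

\subsection{Entropy Estimates and Convergence Rates}
Let $u$ be $(1,1)$-analytic on a finite set $K$. As in \cite{CD}, we localize before expanding. For $x_0\in K$ and $\delta\le1/2$, put
\begin{equation}\label{K0}
K_0=\{x-x_0:x\in K,\ \|x-x_0\|\le\delta\},
\end{equation}
and take $H$ from Lemma \ref{lem:structure}. Given a degree $m_0$, define
\[
\Gamma(h)=\big(2^mh^{\otimes m}\big)_{m=0}^{m_0}\in\bigoplus_{m=0}^{m_0}H^{\otimes m},\qquad
\cL\big((y_m)_m\big)=\sum_{m=0}^{m_0}2^{-m}\widehat B_my_m.
\]
Then $\cL\Gamma(h)$ is the Taylor polynomial of $u$ at $x_0$, and $\|\cL\|_{\rm HS}^2\le\sum_m(3/4)^m\le4$. Hence
\begin{equation}\label{lift}
\|u(x_0+h)-\cL\Gamma(h)\|\le2\delta^{m_0+1},\qquad\|(I-P_W)\cL\|\le\frac{2}{\sqrt{n+1}},
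\end{equation}
for $h\in K_0$ and every finite-dimensional $W\subset Y$ containing $n$ leading left singular vectors of $\cL$.

\begin{theorem}\label{thm:entropy}
Let $1<t<s$. Let $K$ be a compact subset of a Banach space with $|K|_s\le A\rho$, and let $u$ be a $(\rho,R)$-analytic map from $K$ to a Hilbert space. Then
\[
\eps_n(\co u(K))\le CR\,(n+1)^{-t},\qquad n\ge0,
\]
where $C$ depends only on $s$, $t$ and $A$.
\end{theorem}
\begin{proof}
By scaling, we take $\rho=R=1$. Since $u$ is Lipschitz and $K$ has finite nets, it suffices to treat finite $K$. Fix $t-1<\alpha<\beta<s-1$, and put $b=2\sum_{j\ge0}2^{-j(\beta/\alpha-1)}$.

A set $K_0$ of the form \eqref{K0} satisfies $\eps_k(\co K_0)\le\min\{\delta,2A(k+1)^{-s}\}$. Therefore \eqref{wj} gives
\[
\sum_j2^{\beta j}w_j\le C_\beta\sum_{i\ge0}(i+1)^2\,2^{(1+\beta)i}\min\{\delta,\,2^{s+1}A\,2^{-si}\}.
\]
By dominated convergence, the right-hand side tends to zero with $\delta$. We fix $\delta\le1/2$, depending only on $s,t,A$, such that
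\begin{equation}\label{small}
2c_0b^\alpha\sum_j2^{\beta j}w_j\le\frac12.
\end{equation}

For $\mathbf j=(j_1,\ldots,j_m)$ with $0\le m\le m_0$, let
\[
E_{\mathbf j}=E_{j_1}\otimes\cdots\otimes E_{j_m},\qquad\lambda(\mathbf j)=\prod_{i=1}^m\big(b\,2^{j_i\beta/\alpha}\big).
\]
For $n\ge1$, let $H_n$ be the sum of the spaces $E_{\mathbf j}$ with $\lambda(\mathbf j)\le n$. This is a hyperbolic cross space, and the choice of $b$ gives
\[
\dim H_n\le n\sum_{\mathbf j}\frac{2^{j_1+\cdots+j_m}}{\lambda(\mathbf j)}\le n\sum_{m\ge0}2^{-m}=2n.
\]
By (G2) and \eqref{small},
\begin{align*}
w\big((I-P_{H_n})\Gamma(K_0)\big)&\le\sum_{\lambda(\mathbf j)>n}\ \prod_{i=1}^m(2c_0w_{j_i})\\
&\le n^{-\alpha}\sum_{m\ge1}\Big(2c_0b^\alpha\sum_j2^{\beta j}w_j\Big)^m\le n^{-\alpha}.
\end{align*}
Suppose that $W$ contains $\cL(H_n)$ and $n$ leading left singular vectors of $\cL$. Then $(I-P_W)\cL$ vanishes on $H_n$, so \eqref{lift} and (G1) yield
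\[
w\big((I-P_W)\cL\Gamma(K_0)\big)\le2n^{-\alpha-1/2}.
\]

Now cover $K$ by at most $N_0=N_0(s,t,A)$ balls of radius $\delta$ centered in $K$. Let $Z$ be the union of the corresponding sets $\cL\Gamma(K_0)$, which lies in the ball of radius $2$. Adding the local subspaces, we obtain $W$ with
\[
\dim W\le3N_0n,\qquad w\big((I-P_W)Z\big)\le2N_0n^{-\alpha-1/2}.
\]
We apply \eqref{elementary} to $P_W\co Z$ and (G3) to $(I-P_W)Z$. Together with \eqref{lift}, this gives, for $k\ge1$,
\[
\eps_{2k}(\co u(K))\le6\cdot2^{-k/(3N_0n)}+CN_0\,k^{-1/2}n^{-\alpha-1/2}+2\delta^{m_0+1}.
\]
Let $m_0\to\infty$, and choose $n=\lceil k^\vartheta\rceil$ with $\vartheta=(t-\frac12)/(\alpha+\frac12)<1$. The second term is at most $CN_0k^{-t}$, and the first decays faster than any power of $k$.
\end{proof}

At the critical value $s=1$ the sum in \eqref{wj} grows with the dimension, but only logarithmically. This still allows an algebraic rate, whose exponent we have not optimized.

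\begin{theorem}\label{thm:critical}
Let $K$ be a compact subset of a Banach space with $|K|_1\le A\rho$, and let $u$ be a $(\rho,R)$-analytic map from $K$ to a Hilbert space. Then $d_n(u(K))\le C(A)\,R\,n^{-1/42}$ for $n\ge1$.
\end{theorem}
\begin{proof}
Take $\rho=R=1$ and $n$ large. Constants may depend on $A$. Let $K'\subset K$ have at most $2n+1$ points. It is covered by at most $\sqrt n$ balls of radius $\delta\le C/\log n$ centered in $K'$. For each ball, form $K_0$ from $K'$ as in \eqref{K0}. Lemma \ref{lem:structure} applies with $j_*\le C\log n$ and gives $w_j\le C(\log n)^3$. By (G1), $\|h\|_\Sigma\le C(\log n)^4$ on $K_0$. Using \eqref{lift} with $\lfloor\sqrt n\rfloor$ singular vectors for each ball, we find
\[
d_n(u(K'))\le2n^{-1/4}\big(C(\log n)^4\big)^{m_0}+2\big(C/\log n\big)^{m_0+1}.
\]
For $m_0=\lfloor\log n/(20\log\log n)\rfloor$, both terms are at most $n^{-1/20+o(1)}$. Thus $d_n(u(K'))\le Cn^{-1/21}$, uniformly in $K'$.

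Run the classical greedy algorithm on $u(K)$, and let $u(K')$ consist of the first $2n+1$ selected points. They are also a greedy sequence for $u(K')$, with the same error after $2n$ steps. For a subset of the unit ball, this error is at most $\sqrt{2d_n(u(K'))}$ by \cite[Corollary 3.3]{DPW}. Hence $d_{2n}(u(K))\le Cn^{-1/42}$.
\end{proof}

We now return to the parabolic problem.

\begin{corollary}\label{cor:upper}
Let $\cF_T$ be admissible and $\eps_n(\co\cF)=O(n^{-s})$ for some $s>0$.
\begin{itemize}
\item[(i)] If $s>1$, then $\eps_n(\co\cM)=O(n^{-t})$ and $\sigma_n=O(n^{1/2-t})$ for all $t<s$.
\item[(ii)] If $s=1$, then $\sigma_n=O(n^{-1/42})$.
\item[(iii)] In all cases, $\eps_n(\co\cM)=O(n^{-t})$ for all $t<\min\{s,1/2\}$.
\end{itemize}
The constants may depend on the time grid.
\end{corollary}
\begin{proof}
Since $\co\cF_T\subset(\co\cF)^J$, we have $\eps_{Jn}(\co\cF_T)\le\eps_n(\co\cF)$, so $|\cF_T|_s<\infty$. Each of the $J+1$ slicing maps $V_T\to V$ has norm $\tau^{-1/2}$. Hence
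\[
\eps_{(J+1)n}(\co\cM)\le\frac{J+1}{\sqrt\tau}\,\eps_n(\co\cM_T),\qquad d_{(J+1)n}(\cM)\le\frac{d_n(\cM_T)}{\sqrt\tau}.
\]
In view of Lemma \ref{lem:analytic}, part (i) follows from Theorem \ref{thm:entropy} and \eqref{podbounds}, and part (ii) from Theorem \ref{thm:critical} and \eqref{haasdonk}. For (iii), Lipschitz continuity gives $\eps_n(\cM_T)=O(n^{-s})$. By \cite{CKP}, entropy decay $O(n^{-t})$ with $0<t<1/2$ passes from a subset of a Hilbert space to its symmetric convex hull.
\end{proof}

For the unsliced sets, Theorem \ref{thm:entropy} gives $|\cM_T|_t\le CR$ for $1<t<s$, where $C$ depends only on $s$, $t$ and $|\cF_T|_s/a_{\min}$. This constant has no further dependence on $J$, $\tau$ or $\Omega$.

\subsection{Comparison with Width-Based Estimates}\label{subsec:width}
In a general Banach space, $d_n(K)\le Cn\,\eps_n(\co K)$ by \cite[Corollary 3.1]{LS}. Combining this with the theorem of Li and Zhang \cite{LZ} and Carl's inequality \cite{Carl}, one obtains for $s>1$
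\[
\sigma_n=O(n^{-r}),\qquad\eps_n(\co\cM)=O(n^{-r})\qquad\text{for all }r<s-1.
\]
Corollary \ref{cor:upper}(i) improves the first bound by half an order and the second by a full order. No width estimate followed by Carl's inequality can give the entropy bound, because the widths of $\cM$ need not have order better than $s-1/2$, see Proposition \ref{prop:sharp}.

\section{Failure of Algebraic Convergence below the Threshold}\label{sec:lower}

In a finely laminated medium, the derivative of the solution across the layers oscillates like $1/a$. We therefore look for sets with a small convex hull whose entrywise reciprocals have large widths. For $z\in(-1,1)^M$ and $Z\subset(-1,1)^M$, write
\[
z^\#=\Big(\frac1{1-z_y}\Big)_{y=1}^M,\qquad Z^\#=\{z^\#:z\in Z\}.
\]
The set $Z$ is always measured in $\ell^\infty$, and $Z^\#$ in the normalized Euclidean norm $(M^{-1}\sum_yv_y^2)^{1/2}$. We identify a matrix with the set of its rows.

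\subsection{Matrices with Small Minors}
We use a consequence of the determinant bound for discrepancy, due to Matou\v sek \cite{Matousek} and sharpened by Jiang and Reis \cite{JR}. Let $\ell=\log_2(2M+1)$. If a real matrix has at most $M$ rows $z_i\in\R^M$, then there are signs $\chi_i=\pm1$ such that
\begin{equation}\label{disc}
\Big\|\sum_i\chi_iz_i\Big\|_\infty\le C\ell^2\max_n\max_B|\det B|^{1/n},
\end{equation}
where $B$ runs over its $n\times n$ submatrices. We combine this with the dyadic rounding of Lov\'asz, Spencer and Vesztergombi \cite{LSV}.

\begin{lemma}\label{lem:minors}
Let $0<\theta\le1/2$. Suppose that for every $n$, all $n\times n$ minors of $Z\in\R^{M\times M}$ have modulus at most $(\delta n^\theta)^n$. Then $|Z|_{1-\theta}\le C\delta\ell^3$ with an absolute constant $C$.
\end{lemma}
\begin{proof}
The set $\mathcal G_j=\{c\in2^{-j}\mathbb Z^M:\|c\|_1\le1\}$ has at most $2^{\ell2^j}$ elements. Let $c\in\mathcal G_j$ with $j\ge1$, and let $I$ be the set of indices for which $2^jc_i$ is odd. Then $|I|\le2^j$. By \eqref{disc}, there is a sign vector $\chi$ on $I$, extended by zero, with $\|Z^\top\chi\|_\infty\le C\ell^2\delta2^{j\theta}$.

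Both vectors $c\pm2^{-j}\chi$ belong to $2^{1-j}\mathbb Z^M$, and their $\ell^1$ norms add up to $2\|c\|_1$. So one of them lies in $\mathcal G_{j-1}$. We iterate this rounding and use the density of $\bigcup_j\mathcal G_j$ in the $\ell^1$ ball. It follows that $Z^\top\mathcal G_j$ is a net for $\co Z$ of radius $C\ell^2\delta2^{-j(1-\theta)}$. For $n\ge\ell$, take the largest $j$ with $\ell2^j\le n$. For $n<\ell$, use $\eps_n(\co Z)\le\delta$.
\end{proof}

The minors will be controlled by a moment inequality for random tensors. Let $\|L\|_\nu=(\tr(LL^\top)^{\nu/2})^{1/\nu}$ be the Schatten norm. For $\xi=(\xi_1,\ldots,\xi_k)\in(\{\pm1\}^D)^k$, put $\xi^\otimes=\xi_1\otimes\cdots\otimes\xi_k$.

\begin{lemma}\label{lem:moment}
Let $0<\theta\le1/4$, $\nu=1/\theta$ and $q=D^{1-2\theta}$, and let $\xi$ be uniformly distributed. There is an absolute constant $C_1\ge1$ such that
\[
\big(\E\|L\xi^\otimes\|^q\big)^{1/q}\le(C_1\sqrt q)^k\,\|L\|_\nu
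\]
for every linear map $L$ from $(\R^D)^{\otimes k}$ to a Euclidean space.
\end{lemma}
\begin{proof}
For $x\in\R^D$, let $L_x=L(x\otimes\bullet)$, which acts on $(\R^D)^{\otimes(k-1)}$. Put $Q=LL^\top$. Then
\[
L_xL_x^\top=L(xx^\top\otimes I)L^\top\preceq\|x\|^2Q.
\]
Thus the seminorm $\phi(x)=\|L_x\|_\nu$ has Euclidean Lipschitz constant at most $\|L\|_\nu$.

The matrix $S=L_{\xi_1}L_{\xi_1}^\top$ satisfies $S\preceq DQ$ and $\E S=Q$. Let $(\lambda_i,v_i)$ be its orthonormal eigenpairs, so that $\lambda_i\le D\langle Qv_i,v_i\rangle$. Since $\nu/2-1\ge1$, Jensen's inequality gives
\[
\tr S^{\nu/2}\le D^{\nu/2-1}\sum_i\lambda_i\langle Q^{\nu/2-1}v_i,v_i\rangle=q^{\nu/2}\tr\big(SQ^{\nu/2-1}\big).
\]
Taking expectations, we obtain $\E\phi(\xi_1)\le\sqrt q\,\|L\|_\nu$. Talagrand's concentration inequality for convex Lipschitz functions on the cube \cite{Talagrand} now yields
\[
\big(\E\|L_{\xi_1}\|_\nu^q\big)^{1/q}\le2\,\E\phi(\xi_1)+C\sqrt q\operatorname{Lip}(\phi)\le C_1\sqrt q\,\|L\|_\nu.
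\]
We apply this conditionally to $\xi_2,\ldots,\xi_k$. The last map is defined on $\R$, and its Schatten norm is $\|L\xi^\otimes\|$.
\end{proof}

The next lemma is the main step. The matrix is a random sample from a tensor power of the inner product kernel. The sample is small enough to miss all large minors, yet large enough to retain the spectrum of an entrywise power of the kernel.

\begin{lemma}\label{lem:block}
Let $0<\theta\le1/4$, $\eta\in(0,1/2]$ and $n_0\ge1$. There are $M$, a matrix $Z\in\R^{M\times M}$ and an integer $n\ge n_0$ such that
\[
|Z|_{1-\theta}\le\eta,\qquad d_n(Z^\#)\ge n^{-\theta}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the construction.} Let $C_2=2{\rm e}^3C_1$. For an integer $D\ge3$, put
\[
q=D^{1-2\theta},\qquad m=\Big\lfloor\frac q{8\ln D}\Big\rfloor,\qquad c=\frac1{C_2\sqrt{qD}}.
\]
Fix $D$ so large that
\begin{equation}\label{choiceD}
m\ge1,\qquad c\ge1/D,\qquad16{\rm e}^2C_2^2\ln D\le D^{2\theta^2}.
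\end{equation}
All limits below refer to $k\to\infty$. Let $M=\lfloor{\rm e}^{kq}\rfloor$. Take independent uniformly distributed points $\xi^{(i)},\zeta^{(y)}\in(\{\pm1\}^D)^k$ for $1\le i,y\le M$, and define
\[
\kappa(\xi,\zeta)=c^k\langle\xi^\otimes,\zeta^\otimes\rangle=c^k\prod_{j=1}^k\langle\xi_j,\zeta_j\rangle,\qquad Z_{iy}=\kappa(\xi^{(i)},\zeta^{(y)}).
\]

\emph{Step 2: the minors.} Fix $r$ rows and $r$ columns, and let $B$ be the corresponding submatrix. Let $P$ be the orthogonal projection onto the span of the $r$ chosen tensors $(\zeta^{(y)})^\otimes$, each of which has norm $D^{k/2}$. In orthonormal coordinates on an $r$-dimensional space containing this span, $B$ is a product of two square matrices; if the tensors are dependent, then $\det B=0$. Hadamard's inequality gives
\[
|\det B|\le\prod_i\Big(c^kD^{k/2}\,\big\|P(\xi^{(i)})^\otimes\big\|\Big),
\]
where the product is over the chosen rows. The projection $P$ is independent of the $\xi^{(i)}$, and $\|P\|_{1/\theta}\le r^\theta$. Lemma \ref{lem:moment} therefore implies
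\begin{equation}\label{detmoment}
\E|\det B|^q\le\big(2^{-k}r^\theta\big)^{qr}{\rm e}^{-3kqr}.
\end{equation}
There are at most ${\rm e}^{2kqr}$ such submatrices. By Markov's inequality, outside an event of probability at most $\sum_{r\ge1}{\rm e}^{-kqr}=o(1)$, all $r\times r$ minors are bounded by $(2^{-k}r^\theta)^r$ for all $r$. In that case, Lemma \ref{lem:minors} gives
\begin{equation}\label{Zsmall}
\max_{i,y}|Z_{iy}|\le2^{-k},\qquad|Z|_{1-\theta}\le C2^{-k}(kq)^3=o(1).
\end{equation}

\emph{Step 3: the truncated geometric series.} Let $\Phi=\sum_{0\le j\le q/2}\kappa^j$. By \eqref{detmoment} with $r=1$, we have $\|\kappa\|_{L^q}\le1/2$. Hence $\|\kappa^j\|_{L^2}\le2^{-j}$ for $j\le q/2$, and $\E\Phi^2\le4$.

The kernel $\Phi$ is a polynomial with nonnegative coefficients in the coordinatewise products of $\xi$ and $\zeta$. In terms of the Walsh functions $\chi_S$, indexed by tuples $S=(S_1,\ldots,S_k)$ of subsets of $\{1,\ldots,D\}$, this means
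\[
\Phi(\xi,\zeta)=\sum_S\widehat\Phi(S)\chi_S(\xi)\chi_S(\zeta),\qquad\widehat\Phi(S)\ge0.
\]
Let $\mathcal S$ be the set of tuples with $|S_1|=\cdots=|S_k|=m$. Since $m\le q/2$, the term $\kappa^m$ occurs in $\Phi$, and it alone gives
\[
\widehat\Phi(S)\ge\lambda:=(c^mm!)^k\quad(S\in\mathcal S),\qquad N:=|\mathcal S|=\binom Dm^k.
\]
Both $N$ and $1/\lambda$ are at most $D^{mk}\le{\rm e}^{kq/8}$, so
\begin{equation}\label{negligible}
N/\sqrt M=o(\min\{1,\lambda\}),\qquad2^{-kq/2}=o(\lambda).
\end{equation}
We also have $N\ge(D/m)^{mk}\ge D^{2\theta mk}$. Using $m!\ge(m/{\rm e})^m$, $m\ge q/(16\ln D)$ and \eqref{choiceD}, we obtain
\begin{equation}\label{mass}
N\lambda^2\ge\Big(\frac m{{\rm e}^2C_2^2q}\Big)^{mk}\ge D^{-2\theta^2mk}\ge N^{-\theta}.
\end{equation}

\emph{Step 4: the singular values of the sample.} Consider the matrices
\[
F=\Big(\frac{\Phi(\xi^{(i)},\zeta^{(y)})}M\Big)_{i,y},\quad
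U_1=\Big(\frac{\chi_S(\xi^{(i)})}{\sqrt M}\Big)_{i,\,S\in\mathcal S},\quad
U_2=\Big(\frac{\chi_S(\zeta^{(y)})}{\sqrt M}\Big)_{y,\,S\in\mathcal S}.
\]
The mean of $U_1^\top FU_2$ is $\Lambda=\operatorname{diag}(\widehat\Phi(S))_{S\in\mathcal S}$. Each entry is an average of $M^2$ terms with second moment at most $4$. Two terms are independent unless they share the index $i$ or the index $y$. In the Frobenius norm we therefore have
\[
\E\|U_1^\top FU_2-\Lambda\|_{\rm F}^2\le\frac{8N^2}M,\qquad\E\|U_j^\top U_j-I\|_{\rm F}^2\le\frac{N^2}M\quad(j=1,2).
\]
By \eqref{negligible}, with probability $1-o(1)$ we have $\|U_1^\top FU_2-\Lambda\|\le\lambda/2$ and $\|U_1\|\|U_2\|\le2$. The $N$-th singular value of $F$ is then at least $\lambda/4$.

Choose an outcome for which this and \eqref{Zsmall} both hold. The entries of $Z^\#-MF$ are bounded by $2\cdot2^{-kq/2}=o(\lambda)$. For large $k$, the $N$-th singular value of $Z^\#/M$ is thus at least $\lambda/8$. Let $n=\lfloor N/2\rfloor$. The mean squared distance of the rows of $Z^\#$ to an $n$-dimensional subspace is at least the sum of the squared singular values of $Z^\#/M$ beyond the $n$-th. Hence \eqref{mass} gives
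\[
d_n(Z^\#)^2\ge\frac{N\lambda^2}{128}\ge\frac{N^{-\theta}}{128}.
\]
Since $N\to\infty$, all assertions hold for large $k$.
\end{proof}

\subsection{Laminated Coefficients}
From now on we assume that
\begin{equation}\label{data}
\tilde f:=f^1+g/\tau\ne0,
\end{equation}
which is equivalent to $u^1\ne0$. For $l\ge1$, let $Z_l\subset[-2^{-l},2^{-l}]^{M_l}$ be finite, and let $\omega_l\ge1$. For $z\in Z_l$, define
\[
a_{l,z}(x)=1-z_y\qquad\text{if }\ \omega_lx_1\in\mathbb Z+\Big[\frac{y-1}{M_l},\frac y{M_l}\Big),\quad1\le y\le M_l.
\]
The set
\begin{equation}\label{laminate}
\cF=\{1\}\cup\{a_{l,z}:l\ge1,\ z\in Z_l\}
\end{equation}
is compact in $L^\infty$, and its elements take values in $[1/2,3/2]$. Regarded as time-independent coefficients, they form an admissible family.

\begin{lemma}\label{lem:laminate}
The family \eqref{laminate} has the following properties.
\begin{itemize}
\item[(i)] If $\sum_ll^{2s}|Z_l|_s<\infty$, then $|\cF|_s<\infty$.
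\item[(ii)] Under \eqref{data}, there is $C$ such that, for all large $l$ and all $n$,
\[
d_n(Z_l^\#)\le C\big(d_n(\cM)+\omega_l^{-1}\big),\qquad\eps_n(\co Z_l^\#)\le C\big(\eps_n(\co\cM)+\omega_l^{-1}\big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) The set $\co\cF$ lies in the closure of the sum of the segment $\co\{1\}$ and of contractive linear images of the sets $\co Z_l$. Apply \eqref{elementary}, with index $n$ for the segment and index $\lfloor n/(2l^2)\rfloor$ for $\co Z_l$. This gives
\[
\eps_{2n}(\co\cF)\le3\cdot2^{-n}+\sum_l|Z_l|_s\,(2l^2/n)^s.
\]

(ii) The first time step $u_a\in\cM$ solves
\begin{equation}\label{firststep}
\tau^{-1}(u_a,v)+(a\nabla u_a,\nabla v)=(\tilde f,v),\qquad v\in V.
\end{equation}
For $a=1$ it is a nonzero element of $H_0^1(\Omega)$, so its derivative in $x_1$ is nonzero. Choose $\varphi\in C_c^\infty(\Omega)$ such that $c_a:=(a\,\partial_1u_a,\varphi)$ equals $2$ for $a=1$. By continuity, $c_a\ge1$ for all $a=a_{l,z}$ with $l$ large.

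Fix such $l$ and $z$, and write $M=M_l$, $\omega=\omega_l$. Let $\Omega_y$ be the part of $\Omega$ on which $\omega x_1\in\mathbb Z+[(y-1)/M,y/M)$. Since $\Omega$ is bounded and $\omega\ge1$, we have $|\Omega_y|\le C/M$. By the Cauchy--Schwarz inequality, the linear map
\[
(\Pi v)_y=M\int_{\Omega_y}\varphi\,\partial_1v\,dx
\]
is bounded from $V$ to $\R^M$ with the normalized Euclidean norm, uniformly in $l$.

Let $\Psi_y$ be the $1$-periodic Lipschitz function with $\Psi_y(0)=0$ and $\Psi_y'=M\mathbf 1_{[(y-1)/M,\,y/M)}-1$ on $[0,1)$. Then $|\Psi_y|\le1$. The test function $v=\omega^{-1}\varphi\,\Psi_y(\omega x_1)$ satisfies
\[
v=O(\omega^{-1}),\qquad\nabla v=\varphi\,(M\mathbf 1_{\Omega_y}-1)\,e_1+O(\omega^{-1})
\]
in $L^\infty$. Inserting it into \eqref{firststep}, we find
\[
\big|(1-z_y)(\Pi u_a)_y-c_a\big|\le C\omega^{-1},
\]
with $C$ independent of $l$, $z$ and $y$. Thus $z^\#$ is within distance $C\omega^{-1}$ of $\Pi(u_a/c_a)$, and $u_a/c_a\in\co\cM$. Both inequalities follow.
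\end{proof}

\begin{theorem}\label{thm:failure}
There is a continuous curve $[0,1]\ni\mu\mapsto a_\mu\in L^\infty(\R)$ with $1/2\le a_\mu\le3/2$ such that the time-independent family $\cF=\{a_\mu(x_1):\mu\in[0,1]\}$ satisfies
\[
\eps_n(\co\cF)=O(n^{-s})\qquad\text{for every }s<1,
\]
while for every bounded domain, every time grid and all data satisfying \eqref{data},
\[
\limsup_{n\to\infty}n^rd_n(\cM)=\limsup_{n\to\infty}n^r\sigma_n=\limsup_{n\to\infty}n^{1/2+r}\eps_n(\co\cM)=\infty
\]
for every $r>0$.
\end{theorem}
\begin{proof}
Let $\theta_l=1/(l+3)$. Lemma \ref{lem:block} provides $Z_l$ and $n_l\ge l$ with
\[
|Z_l|_{1-\theta_l}\le2^{-l},\qquad d_{n_l}(Z_l^\#)\ge n_l^{-\theta_l}.
\]
In particular, the entries of $Z_l$ are bounded by $2^{-l}$. Form \eqref{laminate} with $\omega_l=n_l$.

Let $s<1$. Then $|Z_l|_s\le2^{-l}$ for all large $l$, and $|Z_l|_s<\infty$ for each $l$ by \eqref{elementary}. Lemma \ref{lem:laminate}(i) gives $|\cF|_s<\infty$. Lemma \ref{lem:laminate}(ii) gives
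\[
d_{n_l}(\cM)\ge C^{-1}n_l^{-\theta_l}-n_l^{-1}\ge(2C)^{-1}n_l^{-\theta_l}
\]
for all large $l$. Since $\theta_l\to0$, the first limit superior is infinite. The other two are infinite by \eqref{podbounds} and \eqref{widthentropy}.

Finally, list the functions $a_{l,z}$ as a sequence converging to $1$. Let $a_{1/i}$ be its $i$-th term, set $a_0=1$, and interpolate linearly in $\mu$. This leaves $\co\cF$ unchanged and can only enlarge $\cM$.
\end{proof}

The obstruction is caused by the nonlinear dependence on the coefficient. By \eqref{widthentropy}, every bounded linear image of this family in a Hilbert space has widths $O(n^{-r})$ for all $r<1/2$. This includes $\cF$ itself in $L^2(\Omega)$ and its image under any linearization of the solution map.

\subsection{Optimal Exponents}
It remains to show that the exponents in Corollary \ref{cor:upper} cannot be raised for $s\le1/2$ or $s>1$.

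\begin{proposition}\label{prop:sharp}
Assume \eqref{data}.
\begin{itemize}
\item[(i)] For each $s>0$ there is an admissible family with $|\cF|_s<\infty$ and $|\cM|_t=\infty$ for all $t>s$.
\item[(ii)] For each $s>1$ there is an admissible family with $|\cF|_s<\infty$ and $\limsup_nn^rd_n(\cM)=\infty$ for all $r>s-1/2$.
\end{itemize}
\end{proposition}
\begin{proof}
We use \eqref{laminate} with $M=M_l=2^{l^2}$ and $\omega_l=M^{s+2}$, so that $2^{-l}=M^{-1/l}$. In both cases $Z_l$ is a symmetric subset of $\{\pm\eta\}^M$. Then $z^\#-(-z)^\#=2z/(1-\eta^2)$, and hence $\co Z_l\subset\co Z_l^\#$.

(i) Take $Z_l=\{\pm\eta\}^M$ with $\eta=2^{-l}M^{-s}$. By \eqref{elementary}, $|Z_l|_s\le C_s2^{-l}$. Comparing the volume of the cube with that of Euclidean balls gives $\eps_M(\co Z_l^\#)\ge\eta/\sqrt{2\pi{\rm e}}$. Lemma \ref{lem:laminate} now proves the claim.

(ii) Let $Z_l$ consist of the rows of a Hadamard matrix of order $M$, multiplied by $\pm\eta$, where $\eta=2^{-l}M^{1/2-s}$. By Hadamard's inequality, Lemma \ref{lem:minors} applies with $\theta=1/2$ and $\delta=\eta$. Together with \eqref{elementary}, it gives
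\[
\eps_n(\co Z_l)\le\min\big\{C\eta\ell^3(n+1)^{-1/2},\ 3\eta\,2^{-n/M}\big\},\qquad\ell=\log_2(2M+1)\le l^2+2.
\]
Using the first bound for $n\le M\ell$ and the second for $n>M\ell$, we find $|Z_l|_s\le C_s2^{-l}\ell^{s+3}$. The set $\co Z_l^\#$ contains $M$ orthogonal vectors of norm $\eta$, so $d_{M/2}(Z_l^\#)\ge\eta/\sqrt2$. Lemma \ref{lem:laminate} again proves the claim.
\end{proof}

Let $t^*(s)$ be the supremum of all $t\ge0$ such that $\eps_n(\co\cM)=O(n^{-t})$ for every admissible family with $\eps_n(\co\cF)=O(n^{-s})$. Define $r^*(s)$ in the same way with $\sigma_n$ in place of $\eps_n(\co\cM)$. Combining Corollary \ref{cor:upper}, Theorem \ref{thm:failure}, Proposition \ref{prop:sharp} and \eqref{podbounds}, we arrive at the result announced in the introduction.

\begin{corollary}
Fix the domain, the time grid and data satisfying \eqref{data}. Then
\[
t^*(s)=\begin{cases}\min\{s,1/2\},&0<s<1,\\ s,&s>1,\end{cases}
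\qquad
r^*(s)=\begin{cases}0,&0<s<1,\\ s-1/2,&s>1.\end{cases}
\]
The condition $\eps_n(\co\cF)=O(n^{-s})$ guarantees algebraic convergence of the POD-Greedy method for all admissible families if and only if $s\ge1$.
\end{corollary}

At the threshold, Corollary \ref{cor:upper}(ii) and monotonicity in $s$ give $1/42\le r^*(1)\le1/2$. The exact values of $r^*(1)$ and $t^*(1)$ are left open.

\end{document}
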